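# Approximation Criteria for Methods of Multipliers with a Separate Stepsize for Each Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein showed that Bregman methods of multipliers tolerate a gradient-based stopping test on convex programs with a KKT pair. He asked whether such a test can be used when each constraint has its own stepsize. We show that no test on the norm of a subgradient suffices by itself. For any such test with positive tolerances, there is a program with a Slater point on which the rescaled exponential method can pass the test at every iteration and diverge.

A simple safeguard repairs the method. For a class of penalties including the quadratic and quadratic-logarithmic ones, existence of a KKT pair then implies that the multipliers converge along a path of finite length. The objective errors and constraint violations of the unaveraged primal iterates are summable. The normalized stepsizes may vary arbitrarily within a fixed factor of a nondecreasing sequence $\{c_k\}$, and the tolerances $\epsilon_k$ must be nonincreasing with $\sum_k\sqrt{c_k\epsilon_k}<\infty$. The same holds for the exponential and modified barrier penalties if there is a Slater point. The safeguard is unnecessary when the primal solution set is bounded. For constant $c_k$, the tolerances $k^{-a}$ guarantee convergence exactly when $a>2$.

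## 1 Introduction

Consider the convex program

$$\begin{array}{ll}\min & f(x)\\ \text{S.T.} & g(x)\le 0,\end{array}\tag{1}$$

in which $f$ and the components $g_1,\dots,g_m$ of $g$ are closed proper convex functions on $\mathbb R^n$. At iteration $k$, a method of multipliers finds an approximate minimizer $x^k$ of an augmented Lagrangian $\phi_k$ and then updates its multiplier estimates:

$$\phi_k(x)=f(x)+\sum_{i=1}^m\Psi_{k,i}(g_i(x)),\qquad p_i^k=\Psi_{k,i}'(g_i(x^k)).\tag{2}$$

Two standard choices of the penalties $\Psi_{k,i}$ give the quadratic and the rescaled exponential updates

$$p_i^k=\max\{0,\;p_i^{k-1}+\gamma_{k,i}\,g_i(x^k)\},\tag{3}$$

$$p_i^k=p_i^{k-1}\exp\!\big(\gamma_{k,i}\,g_i(x^k)/p_i^{k-1}\big).\tag{4}$$

We call $\gamma_{k,i}$ the *normalized stepsize*. The stepsize in the usual sense is $\gamma_{k,i}$ in (3) and $\gamma_{k,i}/p_i^{k-1}$ in (4). The latter scaling is that of Tseng and Bertsekas [15] and Ben-Tal and Zibulevsky [3].

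For Bregman methods in which all constraints share one stepsize $c_k$, Eckstein [5] proved that the minimization may be stopped once some $y^k\in\partial\phi_k(x^k)$ satisfies

$$\|y^k\|\le\frac{\epsilon_k}{\max\{\beta,\|x^k\|\}},\qquad\text{where }\beta>0\text{ and }\sum_k c_k\epsilon_k<\infty.\tag{5}$$

The multipliers then converge whenever a Karush-Kuhn-Tucker (KKT) pair exists. For the exponential method, his primal results require averaging, convergence of $\{x^k\}$, or a very large common stepsize. He observed that separate stepsizes would be preferable in practice, and asked whether the analyses of [3, 12] could accommodate a criterion like (5) [5, end of Section 4].

Those analyses establish optimality of limit points, and the approximation criterion of [12, Appendix B] needs strong assumptions on (1). Auslender, Teboulle, and Ben-Tiba [2] obtain full dual convergence by adding a quadratic term to the dual distance, but they measure errors by $\epsilon$-optimality, which is hard to verify. The relative criteria of [6, 7] concern a quadratic penalty with a scalar stepsize. Li, Rockafellar, and Sun [8] allow both weighted residual tests and variable metrics, provided the relative changes of the metric are summable. Tang and Toh [14] allow changing quadratic weights in semidefinite programming, and study KKT residuals assuming bounded primal iterates.

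This paper answers Eckstein's question as follows.

- **A stopping test alone is not enough.** For any rule assigning positive bounds to $\|y^k\|$, method (4) with $\gamma_{k,i}\equiv1$ can diverge on a program with a Slater point and a KKT pair. So can method (3) with stepsizes in a fixed compact interval (Proposition 5.1).
- **A bounded solution set, or a safeguard, restores convergence.** We weight the test by the squared norm of the multipliers. With a Slater point, a KKT pair, and summable tolerances, the iterates are then bounded and their limit points are KKT pairs. For the penalties of Section 2.2, this needs no upper bound on the stepsizes (Propositions 4.7(i) and 5.3).
- **The whole multiplier sequence converges under further conditions on the parameters.** It suffices that the normalized stepsizes stay within a fixed factor of a nondecreasing sequence $\{c_k\}$, and that the tolerances are nonincreasing with $\sum_k\sqrt{c_k\epsilon_k}<\infty$. The Slater point is then unnecessary for the quadratic, quadratic-logarithmic, and quadratically extrapolated exponential penalties (Propositions 4.7(ii) and 5.3).
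- **Summable tolerances do not suffice for full convergence.** It can fail for $c_k\equiv1$ and $\epsilon_k=k^{-2}$, even when the normalized stepsizes are nearly equal (Proposition 6.1).

The proof in [5] follows a Bregman distance to a dual solution, and such a distance need not decrease when the stepsizes vary independently. We replace it by a geometric estimate on the length of a sequence. The errors are absorbed by adding one coordinate to the dual space.

Section 2 gives background, and Section 3 proves the length estimate. Sections 4 and 5 treat bounded and unbounded solution sets, respectively. Section 6 shows that the tolerance exponent is sharp, and Section 7 shows that the stopping test can be met.

## 2 Theoretical Background

Norms are Euclidean unless marked otherwise, and $[v]_+$ is the positive part of $v$.

### 2.1 The Lagrangian

We assume throughout that $\operatorname{dom}g_i\supseteq\operatorname{dom}f$ for all $i$. For $p\ge0$, let $L(x,p)=f(x)+\langle p,g(x)\rangle$ on $\operatorname{dom}f$, and $L(x,p)=+\infty$ elsewhere. A point $x\in\operatorname{dom}f$ is *feasible* if $g(x)\le0$, and is a *Slater point* if $g(x)<0$. Let $f^*$ be the optimal value of (1) and $X^*$ its solution set.

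A *KKT pair* consists of a feasible $x^*$ and a vector $p^*\ge0$ such that $\langle p^*,g(x^*)\rangle=0$ and $x^*$ minimizes $L(\cdot,p^*)$. When one exists, the KKT pairs form the set $X^*\times P^*$, where $P^*=\{p\ge0\mid\inf_xL(x,p)=f^*\}$ is the set of dual solutions [10, Section 28].

### 2.2 Admissible Penalties

A *penalty* is a closed, convex, nondecreasing function $\Psi:\mathbb R\to(-\infty,+\infty]$ whose domain is open and contains $0$, and which is differentiable on that domain. We set $\Psi(+\infty)=+\infty$.

**Definition 2.1** *Let $q\ge0$ and $c>0$. A penalty $\Psi$ is $(q,c)$-admissible if $\Psi'(0)=q$ and, for each $t\in\operatorname{dom}\Psi$, the number $p=\Psi'(t)$ satisfies*

$$c\,t\le p-q\quad\text{if }t\ge0,\qquad\qquad c\,p\,|t|\le q(q-p)\quad\text{if }t\le0.\tag{6}$$

Condition (6) is a lower bound on the stepsize. For full convergence we will also use the upper bound

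$$|p-q|\le\kappa c\,|t|.\tag{7}$$

Each of the following penalties is $(q,c)$-admissible when $\gamma\ge c$. The claims about (7) assume also that $\gamma\le\kappa c$. Except in the first example, $q>0$.

1. The quadratic penalty, $\Psi'(t)=[q+\gamma t]_+$, satisfies (7) for all $t$.

2. The quadratic-logarithmic penalty of [3] has $\Psi'(t)=q+\gamma t$ for $\gamma t\ge-q/2$, and $\Psi'(t)=q^2/(4\gamma|t|)$ otherwise. It satisfies (7) for all $t$.

3. Let $h$ be twice continuously differentiable on $(0,\infty)$, with $h'(0^+)=-\infty$. Suppose $h''$ is positive and nonincreasing, and $s^2h''(s)$ is nondecreasing. The Bregman update with stepsize $\gamma h''(q)$ is
$$h'(p)=h'(q)+\gamma h''(q)\,t.$$
The ratio $h''(s)/h''(q)$ lies between $1$ and $q^2/s^2$. Integrating from $q$ to $p$ gives (6), and gives (7) for $t\le0$. If $\operatorname{dom}\Psi$ has a finite endpoint $\bar t$, integration from $p\ge q$ to $\infty$ gives $p\ge q^2/(\gamma(\bar t-t))$, so $\Psi$ is closed. The kernels $s\log s$ and $-\log s$ yield the exponential and modified barrier penalties.

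4. For the exponential penalty, fix $\Gamma\ge1$ and replace $\Psi'$ by its tangent line beyond the point where $\Psi'=\Gamma q$. This quadratically extrapolated penalty satisfies (7) for all $t$, with $\Gamma\kappa$ in place of $\kappa$.

**Lemma 2.2** *Let $\phi=f+\sum_i\Psi_i\circ g_i$, where the $\Psi_i$ are penalties. If $x\in\operatorname{dom}\phi$ and $p_i=\Psi_i'(g_i(x))$ for all $i$, then $\partial\phi(x)=\partial_xL(x,p)$.*

**Proof.** Convexity of the $\Psi_i$ gives $\phi(z)-\phi(x)\ge L(z,p)-L(x,p)$, so $\partial_xL(x,p)\subseteq\partial\phi(x)$. Conversely, let $y\in\partial\phi(x)$, $z\in\operatorname{dom}f$, and $s\in(0,1)$. The subgradient inequality at $x+s(z-x)$, together with convexity and monotonicity, gives

$$s\langle y,z-x\rangle\le s\big(f(z)-f(x)\big)+\sum_i\Big[\Psi_i\big(g_i(x)+s(g_i(z)-g_i(x))\big)-\Psi_i(g_i(x))\Big].$$

Divide by $s$ and let $s\downarrow0$. □

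## 3 A Length Estimate

Manselli and Pucci [9] bounded the length of steepest descent curves by following the mean width of a convex hull. See [4, 13] for the subsequent theory of self-contracted curves. Our sequences need not be self-contracted, so we combine that idea with an induction on the dimension.

**Lemma 3.1** *For each integer $d\ge0$ and each $\eta>0$, there is a constant $K=K(d,\eta)\ge1$ with the following property. Let $E$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $F_0\le F_1\le\dots\le F_N$ be bounded convex functions on $E$. For $k=1,\dots,N$, let $e_k\in E$, and let $a_k$ be an affine function with $a_k\le F_k$ on $E$. Then*

$$\sum_{k=1}^N\big[a_k(e_k)-F_{k-1}(e_k)\big]\le\eta\sum_{k=2}^N\|\nabla a_k-\nabla a_{k-1}\|+K\sup_E\,(F_N-F_0).\tag{8}$$

**Proof.** If $d=0$, then $E$ is a point, and (8) holds with $K=1$ by telescoping. Let $d\ge1$, assume the result for $d-1$, and put

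$$K'=K(d-1,\eta/3),\qquad\delta=\frac{\eta}{6K'}.$$

Delete the indices whose terms on the left of (8) are nonpositive, renumber, and replace $F_k$ by $\max\{F_0,a_1,\dots,a_k\}$. The left side does not decrease, and the right side does not increase. We may therefore assume that

$$F_k=\max\{F_{k-1},a_k\},\qquad a_k(e_k)>F_{k-1}(e_k)\qquad\text{for all }k.\tag{9}$$

Call a set *flat* if it lies within distance $\delta$ of some hyperplane. Working from left to right, divide $\{1,\dots,N\}$ into consecutive blocks $I=\{r,\dots,s\}$, each as long as possible subject to $E_I=\operatorname{conv}\{e_r,\dots,e_s\}$ being flat. Define

$$V_I=\sum_{k=r+1}^{\min\{s+1,N\}}\|\nabla a_k-\nabla a_{k-1}\|,\qquad G_I=\sup_{E_I}\,(F_s-F_{r-1}).$$

The $V_I$ add up to the sum on the right of (8). Write $G=\sup_E(F_N-F_0)$.

We first estimate the contribution of one block. Choose orthonormal coordinates $e=(e',t)$ and a number $t_0$ such that $|t-t_0|\le\delta$ on $E_I$. For $k\in I$, let $\xi_k$ be the last component of $\nabla a_k$, and set

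$$b_k(t)=-\xi_k(t-t_0)+\delta\sum_{j=r+1}^k|\xi_j-\xi_{j-1}|,\qquad b_{r-1}=b_r.$$

On $E_I$ we have $b_{k-1}\le b_k$ and $b_s-b_{r-1}\le2\delta V_I$. The affine function $\tilde a_k=a_k+b_k$ depends only on $e'$, and its gradient is the projection of $\nabla a_k$. On the projection of $E_I$ to $\mathbb R^{d-1}$, define

$$\tilde F_k(e')=\inf\{F_k(e',t)+b_k(t)\mid(e',t)\in E_I\},\qquad k=r-1,\dots,s.$$

These functions are bounded, convex, and nondecreasing in $k$. For $k\in I$ they satisfy

$$\tilde a_k\le\tilde F_k,\qquad\tilde a_k(e_k')-\tilde F_{k-1}(e_k')\ge a_k(e_k)-F_{k-1}(e_k).$$

Moreover, $\tilde F_s-\tilde F_{r-1}\le G_I+2\delta V_I$. The induction hypothesis gives

$$\sum_{k\in I}\big[a_k(e_k)-F_{k-1}(e_k)\big]\le\tfrac23\eta V_I+K'G_I.\tag{10}$$

It remains to bound the terms $K'G_I$. The last block has $G_I\le G$. A block with $G_I\le2\delta V_I$ has $K'G_I\le\frac13\eta V_I$.

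Consider any other block. By maximality, $E_I^+=\operatorname{conv}\{e_r,\dots,e_{s+1}\}$ is not flat. We can thus select $d+1$ points of $E_I^+$, each after the first lying at distance more than $\delta$ from the affine hull of its predecessors. Hence $\operatorname{vol}E_I^+\ge\delta^d/d!$.

Pick $\hat e\in E_I$ with $(F_s-F_{r-1})(\hat e)\ge G_I/2>0$, and let $j$ maximize $a_j(\hat e)$ over $\{r,\dots,s+1\}$. By (9), the concave function $\chi=a_j-F_{r-1}$ satisfies $\chi(\hat e)\ge G_I/2$ and

$$\chi(e_k)\ge a_j(e_k)-a_k(e_k)\ge-2V_I\ge-G_I/\delta,\qquad k=r,\dots,s+1.$$

Here the second inequality uses $a_j(\hat e)\ge a_k(\hat e)$ and $\|e_k-\hat e\|\le2$. With $\lambda=\delta/(4+2\delta)$, concavity gives $\chi\ge G_I/4$ on $(1-\lambda)\hat e+\lambda E_I^+$. Since $F_{s+1}-F_{r-1}\ge[\chi]_+$, we obtain

$$\int_E(F_{s+1}-F_{r-1})\ge\frac{(\lambda\delta)^d}{4\,d!}\,G_I.$$

Each increment $F_k-F_{k-1}$ occurs in at most two of these integrals, so their sum is at most $2G\operatorname{vol}E\le2^{d+1}G$. Summing (10) over all blocks proves (8) with $K=K'\big(1+2^{d+3}d!\,(\lambda\delta)^{-d}\big)$. □

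**Proposition 3.2** *Let $\{z^k\}_{k\ge0}\subset\mathbb R^d$. For $k\ge1$, let $H_k$ be a closed convex set containing $z^j$ for all $j\ge k$, and suppose that $S=\bigcap_kH_k$ is nonempty. If $V_N=\sum_{k=1}^N\|z^k-z^{k-1}\|$ tends to infinity, then*

$$\sum_{k=1}^N\operatorname{dist}(z^{k-1},H_k)=o(V_N).$$

**Proof.** Fix $N$ and $\eta>0$. For $0\le k\le N$, let $\Omega_k$ be the convex hull of $z^k,\dots,z^N$ and the projections of $z^0,\dots,z^N$ onto $S$. Then $\Omega_k\subseteq H_k$ for $k\ge1$.

Apply Lemma 3.1 on the unit ball, with $F_l$ the support function of $\Omega_{N-l}$ and $a_l=\langle\cdot,z^{N-l}\rangle$. Let $e_l$ maximize $a_l-F_{l-1}$, whose maximum value is $\operatorname{dist}(z^{N-l},\Omega_{N-l+1})$. We obtain

$$\sum_{k=1}^N\operatorname{dist}(z^{k-1},H_k)\le\eta V_N+K(d,\eta)\max_{j\le N}\operatorname{dist}(z^j,S).\tag{11}$$

Suppose that $\|z^j\|\to\infty$ and $z^j/\|z^j\|\to v$ along a subsequence. Then $v$ is a recession direction of every $H_k$ [10, Theorem 8.2], and hence of $S$. Thus $\operatorname{dist}(z^j,S)=o(\|z^j\|)$ along that subsequence.

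By compactness of the unit sphere, for each $\eta'>0$ there is therefore a constant $C$ with $\operatorname{dist}(z^j,S)\le\eta'\|z^j\|+C$ for all $j$. Since $\|z^j\|\le\|z^0\|+V_N$ for $j\le N$, the maximum in (11) is $o(V_N)$. The result follows because $\eta$ was arbitrary. □

## 4 Algorithm and Convergence Analysis for Bounded Solution Sets

**Algorithm 4.1** *Choose $p^0\ge0$, scalars $c_k\ge\underline c>0$, and tolerances $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$. For each $k\ge1$, choose $(p_i^{k-1},c_k)$-admissible penalties $\Psi_{k,i}$, define $\phi_k$ by (2), and find $x^k,y^k,p^k$ such that*

$$y^k\in\partial\phi_k(x^k),\qquad p_i^k=\Psi_{k,i}'(g_i(x^k)),\quad i=1,\dots,m,\tag{12}$$

$$\|y^k\|\le\frac{\epsilon_k}{M_k},\qquad\text{where }M_k=\max\{1,\|p^0\|^2,\dots,\|p^k\|^2\}.\tag{13}$$

Write $g^k=g(x^k)$ and $\ell_k=L(x^k,p^k)$. Lemma 2.2 gives

$$\ell_k\le L(z,p^k)+\|y^k\|\,\|x^k-z\|\qquad\text{for all }z.\tag{14}$$

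With a common stepsize, it is enough to use (14) at a solution $z=x^*$. Here we must also use it at the *next* iterate $z=x^{k+1}$. The weight $M_k$ anticipates the size of that iterate.

For use in Section 5, we begin under an assumption that does not require a KKT pair.

**Assumption 4.2** *Problem (1) has a feasible point $\hat x$, and there are $\Lambda\ge0$, $a>0$, and $b\in\mathbb R$ such that*

$$f_\Lambda(x)\stackrel{\text{def}}{=}f(x)+\Lambda\sum_i[g_i(x)]_+\ge a\|x\|-b\qquad\text{for all }x.$$

This assumption holds if a KKT pair $(x^*,p^*)$ exists and $X^*$ is bounded. Indeed, for $\Lambda>\max_ip_i^*$, the minimizers of $f_\Lambda$ are exactly the points of $X^*$. A closed proper convex function with a nonempty bounded set of minimizers grows at least linearly.

**Lemma 4.3** *Under Assumption 4.2, there is a constant $B$ such that the iterates of Algorithm 4.1 satisfy $\|x^k\|\le BM_{k-1}$ for all $k$. Consequently,*

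$$\ell_k\le L(z,p^k)+(B+\|z\|)\epsilon_k\qquad\text{for all }z,\tag{15}$$

$$\ell_k\le\ell_j+\langle g^j,p^k-p^j\rangle+2B\epsilon_k\qquad\text{for }1\le j\le k+1.\tag{16}$$

**Proof.** For $w\in[0,\Lambda]^m$, we have $L(x^k,w)=\ell_k+\sum_ig_i^k(w_i-p_i^k)$. We bound the terms of this sum using (6).

If $g_i^k\le0$, the $i$th term is at most $p_i^k|g_i^k|\le(p_i^{k-1})^2/c_k$. If $g_i^k>0$, then $g_i^k\le p_i^k/c_k$. The term is then positive only when $p_i^k<\Lambda$, so it is at most $\Lambda^2/c_k$.

Maximizing over $w$ and using (14) at $\hat x$ gives

$$a\|x^k\|-b\le f_\Lambda(x^k)\le f(\hat x)+\epsilon_k\|x^k-\hat x\|+(M_{k-1}+m\Lambda^2)/\underline c.$$

Since $M_{k-1}\ge1$, and $\epsilon_k\le a/2$ for all but finitely many $k$, the constant $B$ exists. Now (15) and (16) follow from (13), (14), and the identity $L(x^j,p^k)=\ell_j+\langle g^j,p^k-p^j\rangle$. □

**Proposition 4.4** *Under Assumption 4.2, Algorithm 4.1 has the following properties.*

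*(i) $\{\ell_k\}$ converges to a limit no greater than $f^*$, and $[g^k]_+\to0$.*

*(ii) If (1) has a Slater point, then $\{p^k\}$ is bounded.*

*(iii) If $\{p^k\}$ is bounded, then so is $\{x^k\}$. In this case $\langle p^k,g^k\rangle\to0$, $f(x^k)\to f^*$, and every limit point of $\{(x^k,p^k)\}$ is a KKT pair.*

**Proof.** Since each $\Psi_{k,i}'$ is nondecreasing,

$$\Delta_k\stackrel{\text{def}}{=}\langle g^k,p^k-p^{k-1}\rangle=\sum_i|g_i^k|\,|p_i^k-p_i^{k-1}|\ge0.$$

Taking $j=k+1$ in (16) gives

$$\ell_{k+1}\ge\ell_k+\Delta_{k+1}-2B\epsilon_k.\tag{17}$$

Applying (15) at feasible points gives $\limsup_k\ell_k\le f^*$. Hence $\{\ell_k\}$ converges and $\sum_k\Delta_k<\infty$. By (6), $c_k\|[g^k]_+\|^2\le\Delta_k$, which proves (i).

For a Slater point $\tilde x$, (15) bounds $\langle p^k,-g(\tilde x)\rangle$ from above, which proves (ii).

Now suppose that $\{p^k\}$ is bounded. Then $\{x^k\}$ is bounded by Lemma 4.3. When $g_i^k<0$, (6) and $p_i^k\le p_i^{k-1}$ give

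$$(p_i^kg_i^k)^2\le(p_i^{k-1})^2\Delta_k/c_k.$$

Together with (i), this yields $\langle p^k,g^k\rangle\to0$, so $f(x^k)\to\lim_k\ell_k\le f^*$.

Let $(\bar x,\bar p)$ be a limit point. By lower semicontinuity, $\bar x$ is feasible and $f(\bar x)\le\lim_k\ell_k$. Thus $\bar x\in X^*$ and $\lim_k\ell_k=f^*$. Passing to the limit in (15) gives $L(z,\bar p)\ge f^*$ for all $z$, so $(\bar x,\bar p)$ is a KKT pair. □

Full convergence requires more of the parameters.

**Assumption 4.5** *The sequence $\{c_k\}$ is nondecreasing, $\{\epsilon_k\}$ is nonincreasing, and $\sum_k\sqrt{c_k\epsilon_k}<\infty$. For some $\kappa\ge1$, the inequality*

$$|p_i^k-p_i^{k-1}|\le\kappa c_k|g_i^k|\tag{18}$$

*holds in one of the following senses:*

*(a) It holds for all $k$ and $i$.*

*(b) It holds whenever $g_i^k<0$, and (1) has a Slater point.*

If $c_k\le\gamma_{k,i}\le\kappa c_k$, then examples 1, 2, and 4 of Section 2.2 fall under (a), and example 3 falls under (b) when there is a Slater point. The square-root summability condition is the one Rockafellar [11] imposes on errors in the *value* of the augmented Lagrangian.

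**Lemma 4.6** *Suppose Assumptions 4.2 and 4.5 hold. In case (a), suppose also that there are $\bar p\ge0$ and $A\ge0$ with*

$$\langle g^k,p^k-\bar p\rangle\le A\epsilon_k\qquad\text{for all large }k.\tag{19}$$

*Then $\sum_k\|p^k-p^{k-1}\|<\infty$.*

**Proof.** In case (a), enlarge $A$ so that $A\ge4B$. In case (b), put $A=4B$. Define

$$\nu_k=\sqrt{\epsilon_k/c_k},\qquad s_k=A\sum_{l\ge k}\sqrt{c_l\epsilon_l},\qquad z^k=(p^k,s_k),$$

$$H_k=\big\{(w,s)\in\mathbb R^m_+\times\mathbb R\;\big|\;\langle g^k,p^k-w\rangle\le\nu_k(s_k-s)\big\}.$$

We first check the hypotheses of Proposition 3.2. Clearly $z^k\in H_k$. For $j>k$, use (16) with the indices exchanged, and then (17), to obtain

$$\langle g^k,p^k-p^j\rangle\le\ell_k-\ell_j+2B\epsilon_j\le2B\sum_{l=k}^{j}\epsilon_l\le A\sum_{l=k}^{j-1}\epsilon_l.$$

Since $A\epsilon_l=\nu_l(s_l-s_{l+1})$ and $\{\nu_l\}$ is nonincreasing, the right side is at most $\nu_k(s_k-s_j)$. Thus $z^j\in H_k$.

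In case (a), (19) places $(\bar p,0)$ in $H_k$ for all large $k$. In case (b), $\{z^k\}$ is bounded by Proposition 4.4(ii), and its limit points belong to every $H_k$. After discarding finitely many indices, the sets $H_k$ therefore have a common point.

Next, we bound the steps in terms of $D_k=\operatorname{dist}(z^{k-1},H_k)$. Fix $k$, write $D=D_k$, and let $(w,s)$ be the point of $H_k$ nearest to $z^{k-1}$. Then $|w_i-p_i^{k-1}|\le D$ for all $i$, and $s_k-s\le s_{k-1}-s\le D$. Set

$$\delta_i=|p_i^k-p_i^{k-1}|,\qquad T_i=c_kg_i^k(p_i^k-w_i).$$

We have

$$\sum_iT_i\le\sqrt{c_k\epsilon_k}\,D,\qquad T_i\ge c_k|g_i^k|(\delta_i-D).\tag{20}$$

We claim that $T_i\ge-D^2$ for every $i$. Suppose $T_i<0$, so that $\delta_i<D$. If $g_i^k>0$, then $c_kg_i^k\le\delta_i$ by (6), and the claim follows from (20). If $g_i^k<0$, then

$$0<p_i^k-w_i\le\min\{p_i^k,\,D-\delta_i\},\qquad c_k|g_i^k|\le\delta_i+\delta_i^2/p_i^k,$$

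where the last inequality is (6). Hence $-T_i\le\delta_i(D-\delta_i)+\delta_i^2\le D^2$, and the claim holds.

Now let $i$ be an index satisfying (18). If $\delta_i\ge2D$, then (20) and the claim give

$$\frac{\delta_i^2}{2\kappa}\le T_i\le mD^2+\sqrt{c_k\epsilon_k}\,D.$$

Whether or not $\delta_i\ge2D$, it follows that

$$|p_i^k-p_i^{k-1}|\le2\sqrt{\kappa m}\,\big(D_k+\sqrt{c_k\epsilon_k}\big).\tag{21}$$

In case (a), (21) bounds every coordinate change. In case (b), it bounds every decrease. Since $\{p^k\}$ is then bounded, the total increase of a coordinate up to any time exceeds its total decrease by at most a constant.

In both cases, the length $V_N$ of $\{z^k\}$ up to index $N$ therefore satisfies

$$V_N\le C+C\sum_{k\le N}D_k$$

with $C$ independent of $N$. If $V_N\to\infty$, Proposition 3.2 would make the right side $o(V_N)$, a contradiction. □

**Proposition 4.7** *Suppose that (1) has a KKT pair and that $X^*$ is bounded. Consider Algorithm 4.1.*

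*(i) If (1) has a Slater point, then $\{(x^k,p^k)\}$ is bounded, all its limit points are KKT pairs, $f(x^k)\to f^*$, and $[g(x^k)]_+\to0$.*

*(ii) If Assumption 4.5 holds, then the conclusions of (i) hold, $\{p^k\}$ converges to a dual solution, and*

$$\sum_k\|p^k-p^{k-1}\|<\infty,\qquad\sum_kc_k\Big(|f(x^k)-f^*|+\big\|[g(x^k)]_+\big\|\Big)<\infty.\tag{22}$$

**Proof.** Assumption 4.2 holds, so (i) follows from Proposition 4.4. For (ii), let $(x^*,p^*)$ be a KKT pair. Taking $z=x^*$ in (15) gives

$$\langle g^k,p^k-p^*\rangle=\ell_k-L(x^k,p^*)\le(B+\|x^*\|)\epsilon_k.$$

This counterpart of [5, Lemma 3.4] verifies (19). By Lemma 4.6, $\{p^k\}$ has finite length. It thus converges, and Proposition 4.4(iii) applies.

Finally, (6) gives $c_k\|[g^k]_+\|\le\|p^k-p^{k-1}\|$. From $L(x^k,p^*)\ge f^*$, (15), and (6), we also have

$$-\|p^*\|\,\|[g^k]_+\|\le f(x^k)-f^*\le(B+\|x^*\|)\epsilon_k+\frac{\|p^{k-1}\|\,\|p^k-p^{k-1}\|}{c_k}.$$

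Since $\sum_kc_k\epsilon_k<\infty$, the second sum in (22) is finite. □

The stepsizes proposed in [5] are bounded below by a multiple of $\max\{\alpha,h''(p_i^{k-1})\}$, with $\alpha>0$. For the kernels of example 3, they are covered by part (i). Suppose there is a Slater point and the stepsizes are also bounded above by such a multiple. Since $\{p^k\}$ is bounded, $h''(p_i^{k-1})$ is bounded away from zero, so condition (b) of Assumption 4.5 holds with constant $c_k$.

## 5 Extension to Unbounded Solution Sets

The results of [5] do not require $X^*$ to be bounded. We first show that no stopping test can remove this hypothesis from Proposition 4.7, and then remove it by other means.

### 5.1 Failure of Gradient Tests

A *gradient test* is a requirement $\|y^k\|\le\tau_k$, where $\tau_k$ is an arbitrary positive function of the data

$$p^0,\qquad\big(x^j,f(x^j),g(x^j),p^j\big)_{j\le k},\qquad(y^j)_{j<k}.$$

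Both (5) and (13) are gradient tests when the $\epsilon_k$ are positive.

**Proposition 5.1** *For every gradient test, there is a program (1) with $n=4$ and $m=3$ having a Slater point, a KKT pair, and a unique dual solution, for which the following holds. Method (4) with $\gamma_{k,i}\equiv1$ has a run that satisfies (12), passes the test at every iteration, and has*

$$\|p^k\|\to\infty,\qquad\max_ig_i(x^k)\to\infty.$$

*The same sequences form a run of method (3) with all $\gamma_{k,i}\in[1/2,\,2300]$.*

**Proof.** Let $T(v_1,v_2,v_3)=(v_2,v_3,v_1)$, and define

$$p^0=(1,e^{-4},e^{-7}),\qquad g^1=(-1,0,10e^{-7}),\qquad p^k=e^3Tp^{k-1},\qquad g^{k+1}=e^3Tg^k$$

for $k\ge1$. Then $p^1=(e^{-1},e^{-4},e^3)$ results from $p^0$ and $g^1$ by (4) with $\gamma_{1,i}=1$. It also results from (3) with the stepsizes $1-e^{-1}$, $1$, and $(e^{10}-1)/10$. By homogeneity and permutation of the coordinates, the same is true at every iteration.

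Put $g^0=-e^{-7}(1,1,1)$. We claim that

$$\langle p^k,g^k\rangle<\langle p^k,g^j\rangle\qquad\text{for }0\le j<k.\tag{23}$$

Divide both sides by $e^{6(k-1)}$. The left side becomes $-e^{-1}+10e^{-4}<-0.18$. For $j=k-r\ge1$, the right side becomes

$$e^{-3r}\langle T^rp^1,g^1\rangle\ge-e^{-3r}(T^rp^1)_1.$$

This bound equals $-e^{-7}$ for $r=1$, and is at least $-e^{-3}>-0.05$ for $r\ge2$. For $j=0$, the right side is at least $-e^{-7}\|p^1\|_1>-0.02$. This proves (23).

We now choose points $x^k=(g^k,\rho_k)\in\mathbb R^4$ and vectors $y^k=(0,0,0,-\mu_k)$ such that

$$\langle p^k,g^k\rangle+\mu_k\rho_k\le\langle p^k,g^j\rangle+\mu_k\rho_j\qquad\text{for all }k\ge1,\ j\ge0.\tag{24}$$

Start with $\rho_0=0$. At stage $k$, the numbers $\mu_1,\dots,\mu_{k-1}$ are already fixed and positive. Choose $\rho_k$ large enough to satisfy the finitely many inequalities in (24) that involve $\rho_k$ and one of these numbers. Assigning $f(x^k)=0$ and $g(x^k)=g^k$ now determines $\tau_k$. By (23), a sufficiently small $\mu_k\in(0,\tau_k]$ satisfies (24) for all $j<k$. This completes the induction.

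Let $f$ be the indicator function of the closed convex hull of $\{x^k\}_{k\ge0}$, and let $g(x)=(x_1,x_2,x_3)$. The point $x^0$ is both optimal and a Slater point, and $P^*=\{0\}$. By (24) and Lemma 2.2,

$$y^k\in\partial_xL(x^k,p^k)=\partial\phi_k(x^k).$$

The test is passed because $\|y^k\|=\mu_k\le\tau_k$. Both $\|p^k\|$ and $\max_ig_i^k$ grow by the factor $e^3$ at each iteration. □

### 5.2 A Safeguard

In this example, each iterate lies too far away for the earlier subgradients to say anything about it. To prevent this, we add to the objective the function

$$\omega_R(x)=[\,\|x\|-R\,]_+^3,\qquad R>0.$$

It is convex and twice continuously differentiable, and it vanishes on the ball of radius $R$. No bound on a solution is needed in advance, because the algorithm enlarges $R$ when it finds evidence that $R$ is too small.

**Algorithm 5.2** *Choose $R_1>0$. Proceed as in Algorithm 4.1, with $f+\omega_{R_k}$ in place of $f$ at iteration $k$. Set $R_{k+1}=R_k$ if*

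$$\omega_{R_k}(x^k)+\langle p^k,g(x^k)\rangle\le R_k\big\|[g(x^k)]_+\big\|+\|y^k\|\big(\|x^k\|+R_k\big),\tag{25}$$

*and set $R_{k+1}=2R_k$ otherwise.*

**Proposition 5.3** *Suppose that (1) has a KKT pair. Then Algorithm 5.2 changes the radius only finitely often. Statements (i) and (ii) of Proposition 4.7 hold for its iterates, whether or not $X^*$ is bounded.*

**Proof.** Let $(x^*,p^*)$ be a KKT pair, and suppose that $R_k\ge\max\{\|x^*\|,\|p^*\|\}$. Inequality (14) for the objective $f+\omega_{R_k}$, taken at $x^*$, gives

$$f(x^k)+\omega_{R_k}(x^k)+\langle p^k,g^k\rangle\le f^*+\|y^k\|(\|x^k\|+R_k).$$

Also $f^*\le L(x^k,p^*)\le f(x^k)+R_k\|[g^k]_+\|$. Together these imply (25). Hence $R_k$ is eventually equal to some $R$.

From then on, the iterates form a run of Algorithm 4.1 for the *modified program*, which has objective $\tilde f=f+\omega_R$ and the same constraints. Since $f$ has an affine minorant, this program satisfies Assumption 4.2 with $\Lambda=0$. It has the same Slater points as (1). Let $\tilde f^*$ be its optimal value, and let $\ell_k$ refer to its Lagrangian.

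Assume the hypothesis of (i) or of (ii). We claim that

$$\limsup_k\,\langle p^k,g^k\rangle\ge0.\tag{26}$$

By Proposition 4.4(iii), this holds if $\{p^k\}$ is bounded, and in particular if there is a Slater point. The remaining case is Assumption 4.5(a). There, failure of (26) would give (19) with $\bar p=0$. Lemma 4.6 would then make $\{p^k\}$ bounded, a contradiction.

By Lemma 4.3 and Proposition 4.4(i), the right side of (25) tends to zero. In view of (26), there is a subsequence along which $\langle p^k,g^k\rangle\to0$ and $\omega_R(x^k)\to0$. Along a further subsequence, $x^k$ converges to some $\bar x$ with $\|\bar x\|\le R$. Lower semicontinuity gives

$$g(\bar x)\le0,\qquad\tilde f(\bar x)\le\lim_k\ell_k\le\tilde f^*.$$

Thus $\bar x$ solves the modified program.

The nonnegative function $\omega_R$ and its gradient both vanish at $\bar x$. Therefore $\bar x$ minimizes a proper convex function $\varphi$ if and only if it minimizes $\varphi+\omega_R$. Taking $\varphi$ to be $f$ restricted to the feasible set shows that $\bar x\in X^*$ and $\tilde f^*=f^*$. Taking $\varphi=L(\cdot,p)$ shows that $(\bar x,p)$ is a KKT pair of one program if and only if it is a KKT pair of the other.

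The modified program thus has dual solution set $P^*\ne\emptyset$ and bounded primal solution set $\{x\in X^*\mid\|x\|\le R\}$. Proposition 4.7 applies to it, and its KKT pairs are KKT pairs of (1). The statements about objective values pass from $\tilde f$ to $f$ because

$$-\|p^*\|\,\|[g^k]_+\|\le f(x^k)-f^*\le\tilde f(x^k)-\tilde f^*.\qquad\square$$

Under Assumption 4.5(a), no constraint qualification or compactness hypothesis remains beyond the existence of a KKT pair. In particular, affine equations may be included as pairs of inequalities. For the unextrapolated exponential and modified barrier penalties, our result requires a Slater point. In neither case do we claim that $\{x^k\}$ has a single limit when $X^*$ has more than one point.

## 6 Sharpness of the Tolerance Condition

With a constant common stepsize, summable tolerances suffice for dual convergence [5]. With separate stepsizes, an error and its correction need not cancel, and the multipliers can drift along $P^*$.

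**Proposition 6.1** *There is a continuously differentiable program (1), with $n=m=2$, a Slater point, and a unique solution, that has the following property. Let $\kappa>1$, $c_k\equiv1$, and $\epsilon_k=k^{-2}$. For each of the updates (3) and (4), Algorithm 4.1 has a run with all $\gamma_{k,i}\in[1,\kappa]$ for which (18) holds for all $k$ and $i$, but $\{p^k\}$ does not converge. The same is true of Algorithm 5.2 with $R_1=1$.*

**Proof.** Let $\zeta$ be the even, convex, continuously differentiable function that equals $e^{-1/|s|}$ for $0<|s|\le1/2$ and is affine for $s\ge1/2$. On $(0,1/2]$ it satisfies $\zeta'=\zeta\log^2\zeta$. Take

$$f(x)=\tfrac12[\zeta(x_1)-x_2]_+^2-x_2,\qquad g_1(x)=g_2(x)=x_2.$$

Then $X^*=\{0\}$ and $P^*=\{p\ge0\mid p_1+p_2=1\}$.

Fix $1<\lambda<\lambda'<\kappa$, and let $\sigma=\lambda+\lambda'$. For a small $\theta>0$, define

$$\theta_k=\frac{\theta}{(k+3)\log(k+3)},\qquad\pi_k=\begin{cases}\theta_k,&k\text{ even},\\(1+\sigma)\theta_{k+1},&k\text{ odd},\end{cases}\qquad t_k=\frac{\pi_k-\pi_{k-1}}{\sigma}.$$

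For even $k\ge2$, we have $t_k=-\pi_k$. For odd $k$, we have $0<t_k\le\pi_k$, because $\theta_{k-1}<3\theta_{k+1}$. Note that $\sum_k|t_k|=\infty$.

Let $x^k=(\xi_k,t_k)$, where $\xi_k\in[0,1/2]$ solves $\zeta(\xi_k)=\pi_k+t_k$. Start from $p^0=\frac12(1+\pi_0)(1,1)$, and let

$$p^k=p^{k-1}+t_k(\lambda,\lambda')\qquad\text{or}\qquad p^k=p^{k-1}+t_k(\lambda',\lambda).$$

Either choice gives $p_1^k+p_2^k=1+\pi_k$. The difference $p_1^k-p_2^k$ changes by $(\lambda'-\lambda)|t_k|$, in whichever direction we choose. Increase it until it exceeds $1/4$, decrease it until it is below $-1/4$, and repeat. Then $\{p^k\}$ does not converge. For small $\theta$, its components stay in $[1/4,1]$.

These steps satisfy (18), and are instances of (3) with $\gamma_{k,i}\in\{\lambda,\lambda'\}$. They are also instances of (4). Indeed, a step from $q$ to $q+\lambda t_k$ has normalized stepsize $(q/t_k)\log(1+\lambda t_k/q)$, which lies in $[1,\kappa]$ for small $\theta$. The same applies to $\lambda'$.

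By Lemma 2.2, $y^k=\nabla_xL(x^k,p^k)=(\pi_k\zeta'(\xi_k),0)$ is the gradient of $\phi_k$ at $x^k$. For constants $C$ and $C'$ independent of $k$ and of small $\theta$,

$$\|y^k\|\le C\theta_k^2\log^2\theta_k\le C'\,\frac{\theta^2\log^2\theta}{k^2}.$$

Since $M_k\le2$, (13) holds when $\theta$ is small enough.

Finally, $\|x^k\|<1$, so $\omega_1$ has no effect on these iterates. All KKT pairs have $\|x^*\|,\|p^*\|\le1$, so (25) holds with $R_k\equiv1$. □

For constant $c_k$ and any $\kappa>1$, the tolerances $\epsilon_k=k^{-a}$ therefore guarantee convergence of the multipliers, under the remaining hypotheses of Propositions 4.7(ii) and 5.3, if and only if $a>2$.

## 7 Existence Results

It remains to show that the subproblems can be solved to the required accuracy. The recession argument below is of the kind used in [1]. It applies to Algorithm 4.1 under the hypotheses of Proposition 4.7. Applied to $f+\omega_{R_k}$, it covers Algorithm 5.2 whenever (1) is feasible.

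**Proposition 7.1** *Under Assumption 4.2, each $\phi_k$ attains its minimum, so (12)-(13) has a solution. If $\epsilon_k>0$, any inner method that generates pairs $y^{k,j}\in\partial\phi_k(x^{k,j})$ with $\liminf_j\|y^{k,j}\|=0$ satisfies (13) after finitely many steps.*

**Proof.** The function $\phi_k$ is closed, proper, convex, and finite at $\hat x$. Suppose it is bounded above on a ray $\{\hat x+sv\mid s\ge0\}$ with $v\ne0$. Each of its summands is bounded below by an affine function of $s$.

If some $g_i$ were positive at a point of the ray, it would grow at least linearly. By (6), $\Psi_{k,i}\circ g_i$ would then grow at least quadratically, which is impossible. Hence the ray is feasible, and $f=f_\Lambda$ grows at least linearly on it. But (6) also gives $\Psi_{k,i}'(t)\to0$ as $t\to-\infty$, so each penalty term is bounded below by $-o(s)$. This is again a contradiction.

Thus $\phi_k$ has no direction of recession. It attains its minimum [10, Theorem 27.2] and grows at least linearly.

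Now pass to a subsequence on which $y^{k,j}\to0$. The inequality

$$\phi_k(x^{k,j})\le\phi_k(\hat x)+\|y^{k,j}\|\,\|x^{k,j}-\hat x\|$$

shows that both $x^{k,j}$ and $\phi_k(x^{k,j})$ are bounded. Each summand of $\phi_k$ is bounded below on bounded sets, so each $\Psi_{k,i}(g_i(x^{k,j}))$ is bounded above. Since $\Psi_{k,i}$ is closed and unbounded above, $g_i(x^{k,j})\le\bar t_i$ for some $\bar t_i\in\operatorname{dom}\Psi_{k,i}$.

The trial multipliers are therefore bounded by $\Psi_{k,i}'(\bar t_i)$. The right side of (13) stays bounded away from zero, while the left side tends to zero. □
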